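# The limits of Monte Carlo estimation of the law of the mean of a Dirichlet process

Claude

*Autonomous unpublished manuscript*

The Markov chain method of Guglielmi and Tweedie estimates the law of the mean of a Dirichlet process with parameter $a\mu$ using only draws from $\mu$. We determine how well any such method can do with $N$ draws, for $\mu$ of bounded support. For laws on $[0,1]$ with variance bounded below, the minimax error in total variation has order $N^{-a}$ if $a<1/2$, $(\log N/N)^{1/2}$ if $a=1/2$, and $N^{-1/2}$ if $a>1/2$. It is attained by feeding the chain with recycled draws. By contrast, an estimator that sees only $N$ independent outputs, even of a perfect sampler, has worst-case error at least of order $N^{-a/(2a+1)}$. For a vector of $d$ means, near any $\mu$ that dominates a multiple of Lebesgue measure on some ball, we express the optimal exponent through the masses of affine subspaces.

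*Keywords:* Dirichlet process; Markov chain Monte Carlo; mean functional; minimax lower bound; total variation

## 1. Introduction

We ask how accurately the law of the mean of a Dirichlet process can be recovered by simulation when only $N$ draws from its parameter are allowed.

Let $\mu$ be a probability measure on $[0,1]^d$, let $a>0$, and put $\alpha=a\mu$. Write $\Gamma$ for the mean of a Dirichlet process with parameter $\alpha$, and $\mathcal M_\mu$ for its law, or for its distribution function when $d=1$. This law is invariant for the chain of Feigin and Tweedie (1989),
$$\Gamma_n=(1-Y_n)X_n+Y_n\Gamma_{n-1},\tag{1}$$
in which the $X_n\sim\mu$ and $Y_n\sim Beta(a,1)$ are all independent.

For $d=1$, Guglielmi and Tweedie (2001) bound the convergence of (1) in the total variation distance $\|P-P'\|=\sup_A|P(A)-P'(A)|$. They then estimate $\mathcal M_\mu$ by the empirical distribution of $k$ copies of $\Gamma_n$, which takes $N=nk$ draws from $\mu$. No other knowledge of $\mu$ is needed. This matters for general linear functionals, where $\mu$ is an image measure that may be easy to sample but hard to write down.

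To see how far the procedure can be improved, define for a class $\mathcal F$
$$R_N(\mathcal F)=\inf_{\hat M}\sup_{\nu\in\mathcal F}\mathrm E\|\hat M-\mathcal M_\nu\|.$$
Here $\hat M$ is any probability measure computed from $N$ independent draws from $\nu$. The value of $a$ is known, and arithmetic and auxiliary randomness are free. For $N\ge2$ put
$$\psi_N(\theta)=\begin{cases}N^{-\theta},&\theta<1/2,\\ (\log N/N)^{1/2},&\theta=1/2,\\ N^{-1/2},&\theta>1/2.\end{cases}$$
Let $\mathcal V$ be the set of laws on $[0,1]$ with variance at least $\sigma^2$, where $0<\sigma^2\le1/24$. We prove that, for each fixed $a$,
$$R_N(\mathcal V)\asymp\psi_N(a).\tag{2}$$
The rate is attained by $\mathcal M_{\hat\mu}$, where $\hat\mu$ is the empirical measure of the draws. This is the invariant law of (1) when the $X_n$ are resampled from one stored sample.

No smoothing of the outputs of a converged chain does as well. With $k$ independent exact draws from $\mathcal M_\nu$, the worst-case error is at least of order $k^{-a/(2a+1)}$, and $a/(2a+1)<\min(a,1/2)$ for every $a$. In the supremum distance between distribution functions, on the other hand, the optimal error has order $\min\{1,(a/N)^{1/2}\}$, uniformly for $a$ bounded away from zero. In that distance, for fixed $a$, the original procedure can be improved only by a factor $(\log N)^{1/2}$.

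For $d\ge2$ the total mass no longer determines the answer. Call an affine subspace a *flat*, count the empty set as a flat of dimension $-1$, and put
$$\theta(\alpha)=\min_{-1\le\dim H\le d-2}\frac{\alpha(H^c)}{d-1-\dim H}.\tag{3}$$
Thus $\theta(\alpha)=a$ on the line. Let $\mathcal N(\mu)$ consist of the probability measures $\nu$ such that $\nu-\mu$ is absolutely continuous and $\mu/2\le\nu\le3\mu/2$. Suppose that
$$\mu\text{ dominates a positive multiple of Lebesgue measure on some ball }B_0.\tag{4}$$
We show that $R_N(\mathcal N(\mu))=N^{-\min(\theta(\alpha),1/2)+o(1)}$, and that the rate $N^{-1/2}$ is attainable if and only if $\theta(\alpha)>1/2$.

Later work on (1) has concentrated on the law of a single output. Jarner and Tweedie (2002) characterize geometric and polynomial ergodicity, Roberts and Rosenthal (2002) obtain quantitative bounds by one-shot coupling, and Favaro *et al.* (2012) generalize the chain. Guglielmi *et al.* (2002) give a perfect sampler. Replacing $\mu$ by an empirical measure is the idea of the proper Bayesian bootstrap of Muliere and Secchi (1996), who take a fresh sample for each output. Catalano and Lavenant (2024) bound the error of this and related approximations in metrics for weak convergence. We know of no earlier lower bound for $R_N$, or rate in total variation for the random measure $\mathcal M_{\hat\mu}$.

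Section 2 reduces the problem to one step of the chain, and Section 3 bounds the error made in that step. Section 4 contains the lower bounds and the resulting rates. Examples follow in Section 5.

## 2. The recycled Markov chain

Throughout, $c$ and $C$ are positive constants that may change from line to line. They do not depend on sample sizes or on the member of the class under discussion.

We use two classical facts. First, let $\gamma$ be the gamma process whose jump sizes and locations form a Poisson process of intensity $s^{-1}\mathrm e^{-s}\,\mathrm ds\,\alpha(\mathrm dx)$. Its total mass is $Gamma(a)$ and is independent of the normalized measure, which is a Dirichlet process (Ferguson 1973). Second, for $d=1$,
$$\mathrm E(z-\Gamma)^{-a}=\exp\Big\{-a\int\log(z-x)\,\mu(\mathrm dx)\Big\},\qquad\operatorname{Im}z>0\tag{5}$$
(Cifarelli and Regazzini 1990; Lijoi and Regazzini 2004, Theorem 1).

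Fix $\delta>0$ and $a=a_0>a_1>\dots>a_d>0$. Let $\mathcal C$ be the class of probability measures $\mu$ on $[0,1]^d$ such that
$$a\mu\{x:\operatorname{dist}(x,H)\ge\delta\}\ge a_j\quad\text{whenever }\dim H=j-1,\ 1\le j\le d.\tag{6}$$
For $\mu\in\mathcal V$ and $t\in[0,1]$ we have $\sigma^2\le\sigma^2/4+\mu\{|x-t|\ge\sigma/2\}$. Hence $\mathcal V\subset\mathcal C$ with $\delta=\sigma/2$ and $a_1=3a\sigma^2/4$.

**Lemma 1.** *Suppose that $\mu$ is not carried by a hyperplane. For $1\le j\le d$, the minimum $a_j^*$ of $\alpha(H^c)$ over flats of dimension $j-1$ is attained and positive. If $a_j<a_j^*$ for these $j$, then $\mathcal N(\mu)\subset\mathcal C$ for all small $\delta$.*

**Proof.** The flats of a given dimension that meet a closed ball form a compact set. If $H_n\to H$ and $\delta_n\to0$, then every finite measure $\beta$ on the cube satisfies
$$\limsup_n\beta\{x:\operatorname{dist}(x,H_n)\le\delta_n\}\le\beta(H).\tag{7}$$
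Taking $\beta=\mu$ gives the first claim. For the second, take $\beta=\mu+\mu_{ac}/2$, where $\mu_{ac}$ is the absolutely continuous part of $\mu$. This measure dominates each $\nu\in\mathcal N(\mu)$ and agrees with $\mu$ on proper flats. □

Let $Q_\nu$ be the transition kernel of (1) when $X_n\sim\nu$. Let $K_\mu(x,\cdot)$ be the law of $(1-Y)x+Y\Gamma$, with $\Gamma\sim\mathcal M_\mu$ independent of $Y\sim Beta(a,1)$. The *one-step error* is
$$\Delta(\mu,\nu)=\mathcal M_\mu Q_\nu-\mathcal M_\mu=\int K_\mu(x,\cdot)\,(\nu-\mu)(\mathrm dx).$$
Unlike $\mathcal M_\nu$, it is affine in $\nu$. The next lemma combines the uniform ergodicity found by Guglielmi and Tweedie, proved here by a one-shot coupling, with a standard perturbation argument (see Mitrophanov 2005).

**Lemma 2.** (*i*) *For all $\mu,\nu$ we have $\|\Delta(\mu,\nu)\|\le2\|\mathcal M_\nu-\mathcal M_\mu\|$.*

(*ii*) *Suppose that $\nu\{\operatorname{dist}(x,H)\ge\delta\}\ge p>0$ for every hyperplane $H$. There are $n_0$ and $\varepsilon>0$, depending only on $a,d,\delta,p$, such that*
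$$\|Q_\nu^{n_0}(s,\cdot)-Q_\nu^{n_0}(t,\cdot)\|\le1-\varepsilon,\qquad s,t\in[0,1]^d,\tag{8}$$
*and $\|\mathcal M_\nu-\mathcal M_\mu\|\le(n_0/\varepsilon)\|\Delta(\mu,\nu)\|$ for all $\mu$.*

**Proof.** (i) Write $\Delta(\mu,\nu)=(\mathcal M_\mu-\mathcal M_\nu)Q_\nu-(\mathcal M_\mu-\mathcal M_\nu)$.

(ii) Iterating (1) gives
$$\Gamma_l=w_0\Gamma_0+w_1X_1+\dots+w_lX_l,\tag{9}$$
where the weights are independent of the points and have a continuous positive density on the open simplex.

With probability at least $p^d$, each $X_i$, $i\le d$, lies at distance at least $\delta$ from the affine hull of $s,X_1,\dots,X_{i-1}$. The simplex with vertices $s,X_1,\dots,X_d$ then has volume at least $\delta^d/d!$. Condition on such $X_i$, and let $|s-t|\le\eta$ for a small constant $\eta$. By (9), the densities of $\Gamma_d$ started at $s$ and at $t$ both exceed $c$ on a ball of radius $c$ about the barycentre of this simplex. Thus $\|Q_\nu^d(s,\cdot)-Q^d_\nu(t,\cdot)\|\le1-c$ when $|s-t|\le\eta$.

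Two chains driven by the same variables are, after $l$ steps, at expected distance at most $\sqrt d\,(a/(a+1))^l$. Choosing $l$ to make this less than $\eta/2$ proves (8) with $n_0=l+d$. Finally,
$$\|\mathcal M_\nu-\mathcal M_\mu\|\le\|(\mathcal M_\nu-\mathcal M_\mu)Q_\nu^{n_0}\|+\|\mathcal M_\mu Q_\nu^{n_0}-\mathcal M_\mu\|\le(1-\varepsilon)\|\mathcal M_\nu-\mathcal M_\mu\|+n_0\|\Delta(\mu,\nu)\|.\qquad\square$$

## 3. The structure of the one-step error

Put $b=\min_{0\le j<d}a_j/(d-j)$, and let $m$ be the number of indices attaining this minimum. When $d=1$ we have $b=a$ and $m=1$.

**Theorem 1.** *Uniformly in $\mu\in\mathcal C$,*
$$\mathrm E\|\mathcal M_{\hat\mu}-\mathcal M_\mu\|\le C\begin{cases}N^{-b}(\log N)^{m-1},&b<1/2,\\N^{-1/2}(\log N)^m,&b=1/2,\\N^{-1/2},&b>1/2.\end{cases}$$
*If $d=1$ and $a=1/2$, the bound improves to $C(\log N/N)^{1/2}$.*

**Proof.** By the Vapnik–Chervonenkis inequality for half-spaces, $\hat\mu$ satisfies the hypothesis of Lemma 2(ii) with $p=a_d/(2a)$, outside an event of probability at most $C\mathrm e^{-cN}$. It is therefore enough to bound $\mathrm E\|\Delta(\mu,\hat\mu)\|$.

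This is a soft covering problem in the sense of information theory (Wyner 1975), and we use a standard second moment estimate. If probability densities $g_x$ satisfy $g_x\le g^*$ for all $x$, then by the Cauchy–Schwarz inequality
$$\mathrm E\int\Big|\int g_x(z)(\hat\mu-\mu)(\mathrm dx)\Big|\mathrm dz\le\int\Big(\frac{g^*(z)}N\int g_x(z)\mu(\mathrm dx)\Big)^{1/2}\mathrm dz\le\Big(\frac1N\int g^*\Big)^{1/2}.\tag{10}$$
The densities of $K_\mu(x,\cdot)$ need not have an integrable envelope. We obtain one by conditioning on all but $d+1$ jump sizes of the gamma process.

*Step 1: conditioning.* Write $\tilde x=(1,x)$ and $Z=\int\tilde x\,\gamma(\mathrm dx)$, and let $\tau$ be an independent standard exponential variable. Then $K_\mu(x,\cdot)$ is the image of the law of $Z+\tau\tilde x$ under division by the first coordinate.

Let $\Lambda(s)=\int_s^1r^{-1}\mathrm e^{-r}\mathrm dr$, so that $\log(1/s)-1\le\Lambda(s)\le\log(1/s)$. Take a Poisson process of points $(u_i,x_i)$, $u_i>0$, with intensity $\mathrm du\,\alpha(\mathrm dx)$, and independent uniform variables $U_i$ on $(0,1)$. The jumps of $\gamma$ smaller than 1 can be realized with locations $x_i$ and sizes $\Lambda^{-1}(\lfloor u_i\rfloor+U_i)$. Given the points, these sizes are independent. The $i$th lies in $[\mathrm e^{-u_i-2},\mathrm e^{1-u_i}]$ and has density at most $\mathrm e^{u_i+2}$.

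Scan the points in increasing order of $u_i$. Let $(T_0,y_0)$ be the first. For $1\le j\le d$, let $(T_j,y_j)$ be the first point after $T_{j-1}$ located at distance at least $\delta$ from the affine hull of $y_0,\dots,y_{j-1}$. Put $T_{-1}=0$. By (6), $T_j-T_{j-1}$ is conditionally exponential with rate at least $a_j$. So there are independent standard exponential variables $\tau_j$ with
$$T_j-T_{j-1}\le\tau_j/a_j,\qquad0\le j\le d.\tag{11}$$

Now condition on the jumps larger than 1, on all the points, and on the $U_i$ of all unselected points. Up to a known translation, $Z$ equals $\sum_{j=0}^ds_j\tilde y_j$. With $\ell_j=\mathrm e^{-T_j}$, the $s_j$ are independent, lie in $[0,3\ell_j]$, and have densities at most $C/\ell_j$. In particular $\mathcal M_\mu$ and $K_\mu(x,\cdot)$ are absolutely continuous. We write $f_\mu(x,t)$ for the density of the latter.

*Step 2: the envelope.* Use $\tilde y_0,\dots,\tilde y_d$ as a basis. Its determinant is at least $\delta^d$ in modulus, so the coordinates $\xi_j$ of $\tilde x$ are bounded by $C$. The conditional density of $(s_j+\tau\xi_j)_{j\le d}$ satisfies
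$$g_x(z)\le\frac C{\ell_0\cdots\ell_d}\int_I\mathrm e^{-r}\mathrm dr,\qquad I=\{r\ge0:|z_j-r\xi_j|\le3\ell_j\text{ for all }j\}.$$
Let $|z|_*=\max_j|z_j|/\ell_j$. Suppose that $|z|_*>6$ and that $I$ is non-empty, with least element $r_0$. At an index attaining the maximum we have $r_0|\xi_j|\ge|z_j|/2$. The length of $I$ is thus at most $6\ell_j/|\xi_j|\le12r_0/|z|_*$. Since also $|z|\le C(1+r_0)$, we obtain
$$g_x(z)\le g^*(z):=\frac{C\mathrm e^{-c|z|}}{\ell_0\cdots\ell_d\,|z|_*}.$$
When $|z|_*\le6$ this holds trivially, because $|z|\le C$.

With $\eta=\ell_d/\ell_{d-1}\le1$ we have $\ell_d|z|_*\ge\max(|z_d|,\eta|z_{d-1}|)$. Integrating first in $z_d$ and then using (11),
$$\int g^*\le\frac{C(1+\log(1/\eta))}{\ell_0\cdots\ell_{d-1}}\le C(1+\tau_d)\,\mathrm e^V,\qquad V=\sum_{j=0}^{d-1}\frac{d-j}{a_j}\tau_j.$$

*Step 3: averaging.* Total variation is convex and does not increase under measurable maps. Applying (10) conditionally, together with the trivial bound 1, gives
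$$\mathrm E\|\Delta(\mu,\hat\mu)\|\le C\,\mathrm E\min(1,N^{-1/2}\mathrm e^{V/2})=\frac C{\sqrt N}\Big(1+\frac12\int_0^{\log N}\mathrm e^{v/2}P(V>v)\,\mathrm dv\Big).$$
Since $P(V>v)\le C(1+v)^{m-1}\mathrm e^{-bv}$, the first assertion follows.

*Step 4: the case $d=1$, $a=1/2$.* Here
$$f_\mu(x,t)=\tfrac12|t-x|^{-1/2}\,\mathrm E\big[|\Gamma-x|^{-1/2};\ t\text{ lies between }x\text{ and }\Gamma\big]\le|t-x|^{-1/2}h(t),$$
where $h(t)=\mathrm E|\Gamma-t|^{-1/2}$. The values of $(z-\Gamma)^{-1/2}$ lie in one quadrant, so letting $z\to t$ vertically in (5) gives
$$h(t)^2\le2\exp\int\log\frac1{|t-x|}\,\mu(\mathrm dx).$$
An open interval $A$ of length $2\delta$ has $\mu(A)\le\kappa:=1-a_1/a<1$. For $t\in[0,1]$ in the middle half of $A$, Jensen's inequality yields
$$h(t)^{2p}\le C\int|t-x|^{-p\kappa}\mu(\mathrm dx\mid A),$$
or simply $h(t)\le C$ if $\mu(A)=0$. Choosing $1<p<1/\kappa$ shows that $h$ is bounded in $L^{2p}[0,1]$, uniformly over $\mathcal C$.

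Split $f_\mu$ according to whether $|t-x|\le\rho$. By Hölder's inequality, the near part contributes at most $C\rho^{(p-1)/(2p)}$ to $\mathrm E\|\Delta(\mu,\hat\mu)\|$. By the variance bound and the Cauchy–Schwarz inequality, the far part contributes at most
$$N^{-1/2}\|h\|_2\Big(\iint_{\rho<|t-x|\le1}\frac{\mathrm dt\,\mu(\mathrm dx)}{|t-x|}\Big)^{1/2}\le C\Big(\frac{\log(1/\rho)}N\Big)^{1/2}.$$
Take $\rho=N^{-p/(p-1)}$. □

**Remark.** By (8), the same bounds hold for the law $Q_{\hat\mu}^n(x,\cdot)$ of the recycled chain after $n\ge C\log N$ steps, from any $x$ in the cube.

## 4. Rates of estimation

### 4.1. A lower bound for all estimators

We first locate the singularity of $f_\nu$ that is responsible for (3).

**Lemma 3.** *Assume (4), and write $\theta=\theta(\alpha)$. There are an integer $1\le q\le d$, a cube $S\subset\mathbb R^q$ centred at 0, sets $D\subset B_0$ and $D'$ of positive volume, and a map $\phi:D\cup D'\to S$ with the following properties.*

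(*i*) *If $X$ is uniform on $D$, then $\phi(X)$ is uniform on $S$, and $\mathrm E(\Pi X\mid\phi(X))=\phi(X)$ for some affine map $\Pi$.*

(*ii*) *For all $\nu\in\mathcal N(\mu)$, all $x\in D$ and almost all $t\in D'$,*
$$f_\nu(x,t)\ge c\,|\phi(t)-\phi(x)|^{q(\theta-1)}.$$

**Proof.** Let $H$ attain the minimum in (3), with $\dim H=j-1$, and put $q=d-j$. Then $a\nu(H^c)=q\theta$ for every $\nu\in\mathcal N(\mu)$. Shrink $B_0$ so that it is at positive distance from $H$, and call its centre $x^*$.

Let $G$ be the Dirichlet mean with parameter $a\nu|_{H^c}$. One step of its stationary chain, with $Y$ small and $X\in B_0$, shows that $G$ has density at least $c$ on a fixed neighbourhood of $x^*$.

If $H$ is empty, take $x^*$ as origin, $\phi$ the identity, and $D=D'=S$ a small cube. Then $K_\nu(x,\cdot)$ is the law of $(1-Y)x+YG$. Given $Y=w$, its density at $t$ is at least $cw^{-d}$, provided $w\ge C|t-x|$. Integrating against $aw^{a-1}$ over $C|t-x|\le w\le2C|t-x|$ gives (ii), and (i) is clear.

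Now let $H$ be non-empty. The support of $\alpha|_H$ spans $H$, since otherwise a smaller flat would give a smaller ratio in (3). Let $F$ be the Dirichlet mean with parameter $\alpha|_H=a\nu|_H$. Apply (9) to its stationary chain with $l=j-1$, restricting $\Gamma_0,X_1,\dots,X_l$ to small neighbourhoods of affinely independent points in their supports. This shows that $F$ has density at least $c$ on some ball of $H$. (When $j=1$, $F$ is constant.)

Take the centre of that ball as origin. Choose orthogonal coordinates $x=(x_1,x_2,x_3)\in\mathbb R^{j-1}\times\mathbb R\times\mathbb R^q$ in which $H=\{x_2=0,x_3=0\}$, $x_2^*>0$ and $x_3^*=0$. Put
$$\phi(x)=x_3/x_2,\qquad D=\{x:(x_1,x_2)\in A,\ \phi(x)\in S\},\qquad D'=\tfrac12D,$$
where $S$ is small and $A$ is a small box about $(x_1^*,x_2^*)$. Under the uniform law on $D$, the variable $\phi(X)$ is uniform and independent of $X_2$. So (i) holds with $\Pi x=x_3/\mathrm EX_2$.

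Splitting the gamma process between $H$ and $H^c$ shows that $K_\nu(x,\cdot)$ is the law of
$$Vx+WG+(1-V-W)F.$$
Here $F$, $G$ and $(V,W)$ are independent, and $(V,W)$ has density proportional to $w^{q\theta-1}(1-v-w)^{a-q\theta-1}$.

Fix $W=w$ and $(G_1,G_2)=(g_1,g_2)$ near $(x_1^*,x_2^*)$. The map from $(V,F,G_3)$ to the resulting point $t$ has Jacobian $x_2(1-V-w)^{j-1}w^q\le Cw^q$. Its inverse is
$$V=\frac{t_2-wg_2}{x_2},\qquad F=\frac{t_1-Vx_1-wg_1}{1-V-w},\qquad G_3=g_2\phi(x)+t_2\frac{\phi(t)-\phi(x)}w.$$
Let $\rho=|\phi(t)-\phi(x)|$ and $C\rho\le w\le2C\rho$. Choose first $C$ large and then $A$ and $S$ small. Then $V$ is near $1/2$, while $w$, $F$ and $G_3$ are near 0, so the lower bounds on the densities all apply. Integration over $(g_1,g_2)$ and $w$ gives
$$f_\nu(x,t)\ge c\int_{C\rho}^{2C\rho}w^{q\theta-1-q}\,\mathrm dw,$$
which is (ii). □

**Theorem 2.** *If (4) holds, then $R_N(\mathcal N(\mu))\ge c\,\psi_N(\theta(\alpha))$.*

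**Proof.** We use a hypercube of alternatives, in the manner of Assouad (1983). Cut $S$ into $J$ congruent cubes $S_i$, with $N\le J\le2^dN$. Let $\lambda$ and $\lambda_i$ be the uniform laws on $D$ and on $D\cap\phi^{-1}(S_i)$. Choose $0<\epsilon\le1/2$ with $\mu\ge2\epsilon\lambda$, and put
$$\nu_\omega=\mu+\frac\epsilon J\sum_{i=1}^J\omega_i(\lambda_i-\lambda),\qquad\omega\in\{0,1\}^J.$$
Since $|\nu_\omega-\mu|\le\epsilon\lambda$, these measures belong to $\mathcal N(\mu)$.

A draw from $\nu_\omega$ can be made as follows. With probability $1-\epsilon$, draw from $(\mu-\epsilon\lambda)/(1-\epsilon)$. Otherwise pick a label $i$ uniformly, and draw from $\lambda_i$ if $\omega_i=1$ and from $\lambda$ if $\omega_i=0$.

Take $\omega$ uniform, and let $U$ be the set of labels not picked in the $N$ draws. Each label belongs to $U$ with probability at least $1/2$. Obtain $\omega'$ from $\omega$ by resampling the coordinates in $U$. The data have the same joint law with $\omega'$ as with $\omega$. So the triangle inequality and Lemma 2(i) give, for any estimator,
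$$2\,\mathrm E\|\hat M-\mathcal M_{\nu_\omega}\|\ge\frac12\mathrm E\|\Delta(\nu_{\omega'},\nu_\omega)\|=\frac\epsilon{4J}\,\mathrm E\int\Big|\sum_{i\in U}(\omega_i-\omega_i')(u_i(t)-\bar u(t))\Big|\mathrm dt.$$
Here $u_i(t)=\int f_{\nu_{\omega'}}(x,t)\lambda_i(\mathrm dx)$ and $\bar u=J^{-1}\sum_iu_i$ are probability densities that depend only on $\omega'$.

The set $U$ is independent of $\omega'$. Given both, the $\omega_i$ with $i\in U$ are independent fair bits, so the sum is a constant plus a symmetric Rademacher sum. Dropping the constant can only decrease its expected modulus. Khintchine's inequality, followed by Jensen's inequality in $U$, now yields
$$R_N(\mathcal N(\mu))\ge\frac cJ\,\mathrm E\int\Big(\sum_{i=1}^J(u_i-\bar u)^2\Big)^{1/2}\mathrm dt.\tag{12}$$

We draw two consequences. By Lemma 3(i), $\int\Pi t\,(u_i-\bar u)\,\mathrm dt$ is the centre of $S_i$ divided by $a+1$. Hence $\sum_i\int|u_i-\bar u|\ge cJ$, and (12) gives
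$$R_N(\mathcal N(\mu))\ge cN^{-1/2}.\tag{13}$$
This settles the case $\theta>1/2$.

Let $\theta\le1/2$ and $t\in D'$. For every $i\le J$, at least $i$ of the cubes lie entirely within distance $C(i/J)^{1/q}$ of $\phi(t)$. By Lemma 3(ii), the $i$th largest of $u_1(t),\dots,u_J(t)$ is therefore at least $c(i/J)^{\theta-1}$, for almost every such $t$. Thus
$$\frac1J\Big(\sum_iu_i(t)^2\Big)^{1/2}\ge cJ^{-\theta}\Big(\sum_{i\le J}i^{2\theta-2}\Big)^{1/2}\ge c\,\psi_N(\theta).$$
As $\int\bar u=1$, (12) gives $R_N(\mathcal N(\mu))\ge c\psi_N(\theta)-CN^{-1/2}$. Adding a suitable multiple of (13) completes the proof. □

### 4.2. The minimax rates

**Theorem 3.** (*i*) *If (4) holds, then*
$$R_N(\mathcal N(\mu))=N^{-\min(\theta(\alpha),1/2)+o(1)},$$
*and $R_N(\mathcal N(\mu))=O(N^{-1/2})$ if and only if $\theta(\alpha)>1/2$.*

(*ii*) *If $d=1$, then $R_N(\mathcal V)\asymp\psi_N(a)$. Under (4), also $R_N(\mathcal N(\mu))\asymp\psi_N(a)$.*

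(*iii*) *For given $a_0,\dots,a_d$ and all small $\delta$, we have $R_N(\mathcal C)\ge c\psi_N(b)$. This is the exact order if $d=1$, if $b>1/2$, or if $b<1/2$ and $m=1$.*

**Proof.** (i) By Lemma 1, $\mathcal N(\mu)$ lies in classes $\mathcal C$ with $b$ arbitrarily close to $\theta(\alpha)$. Apply Theorems 1 and 2.

(ii) Here $b=a$ for every class. Moreover $\mathcal V$ contains $\mathcal N(\mu)$ for the uniform $\mu$, since $\nu\ge\mu/2$ forces a variance of at least $1/24$.

(iii) Let $b=a_j/(d-j)$. Take a flat $H$ of dimension $j-1$, passing through the centre of the cube if $j\ge1$, and a closed ball $B_0$ in the cube disjoint from $H$. Let $\alpha$ spread mass $a_j$ uniformly on $B_0$, and mass $a-a_j$ uniformly on a ball of $H$ inside the cube. Then $\theta(\alpha)\le b$, so it suffices to show that $\mathcal N(\mu)\subset\mathcal C$ for small $\delta$.

If not, (6) fails for some index $i$, measures $\nu_n\in\mathcal N(\mu)$, numbers $\delta_n\to0$ and flats $H_n\to H'$. As in Lemma 1, (7) gives $\alpha(H'^c)\le a_i<a$. This forces $j\ge1$ and $H'\supset H$, so that $i\ge j$ and $a_j\le a_i$. Hence $i=j$ and $H'=H$. But then, for large $n$, all of $B_0$ is at distance at least $\delta_n$ from $H_n$, and (6) holds. This is a contradiction. □

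### 4.3. Estimators that see only the output

**Theorem 4.** *Let $\mu$ be uniform on $[0,1]$. Every estimator $\hat M$ based only on $k$ independent draws from $\mathcal M_\nu$ satisfies*
$$\sup_{\nu\in\mathcal N(\mu)}\mathrm E\|\hat M-\mathcal M_\nu\|\ge c\,k^{-a/(2a+1)}.$$

**Proof.** One step of (1) with $Y$ small shows that the density $p_0$ of $\mathcal M_\mu$ is at least $c$ on $[1/3,2/3]$. Fix a smooth $\varphi\ne0$ supported in $(0,1/3)$ with $\int\varphi=0$. For $\omega\in\{0,1\}^J$ put
$$p_\omega(t)=\eta J^{-a}\sum_{i=1}^J\omega_i\varphi(J(t-t_i)),\qquad t_i=\frac13+\frac{i-1}{3J}.$$
We claim that, for a small $\eta>0$ independent of $J$ and $\omega$, the function $p_0+p_\omega$ is the density of $\mathcal M_\nu$ for some $\nu\in\mathcal N(\mu)$.

Integration by parts shows that $\Phi(z)=\int(z-t)^{-a}\varphi(t)\,\mathrm dt$ extends smoothly to the closed upper half-plane. There $|\Phi|+|\Phi'|\le C(1+|z|)^{-a-1}$. Hence
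$$h(z):=\int(z-t)^{-a}p_\omega(t)\,\mathrm dt=\frac\eta J\sum_i\omega_i\Phi(J(z-t_i))$$
satisfies $|h|+|h'|\le C\eta$. Define
$$g(z)=h(z)\exp\Big\{a\int_0^1\log(z-x)\,\mathrm dx\Big\}=\int p_\omega(t)\exp\Big\{a\int_0^1\log\frac{z-x}{z-t}\,\mathrm dx\Big\}\mathrm dt.$$
The last expression is analytic off $[0,1]$, real on the rest of the real axis, and zero at infinity. It is continuous up to each side of the cut, so $|g|\le C\eta\le1/2$ by the maximum principle.

On the upper side of the cut,
$$g'(t)=a\,g(t)\log\frac t{1-t}+O(\eta).$$
Moreover, $g(t)$ is a real multiple of $\mathrm e^{-\mathrm i\pi at}$ for $t<1/3$, and of $\mathrm e^{\mathrm i\pi a(1-t)}$ for $t>2/3$. Thus $|\operatorname{Im}g(t)|\le C\eta\,t(1-t)$ on $[0,1]$. It follows that $A(t)=\operatorname{Im}\log(1+g(t))$ vanishes at 0 and 1, and that
$$A'(t)=a\,\frac{\operatorname{Im}g(t)}{|1+g(t)|^2}\log\frac t{1-t}+O(\eta)=O(\eta).$$
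Cauchy's formula gives
$$\log(1+g(z))=\frac1\pi\int_0^1\frac{A(x)}{x-z}\,\mathrm dx=-\frac1\pi\int_0^1\log(z-x)A'(x)\,\mathrm dx.$$
Let $\nu$ have density $1+A'/(\pi a)$, so that $\nu\in\mathcal N(\mu)$ for small $\eta$. By (5), $(z-t)^{-a}$ has the same integral against $\mathcal M_\nu$ as against $p_0+p_\omega$. Expansion at infinity shows that all their moments agree, which proves the claim.

Changing one bit of $\omega$ changes the density only on the corresponding interval, by $cJ^{-a-1}$ in $L^1$. The chi-squared divergence between the two densities is at most $CJ^{-2a-1}$. Take $J$ to be an integer of order $k^{1/(2a+1)}$, large enough that the laws of the two samples are within $1/2$ in total variation. Under the uniform prior on $\omega$, each of the $J$ intervals then contributes at least $cJ^{-a-1}$ to the risk. □

By (8), for large $k$ the same bound applies to $k$ independent copies of $\Gamma_n$ whenever $n\ge C\log k$. Their joint law is then within $1/k$ of that of an exact sample.

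### 4.4. The supremum distance and large total mass

**Theorem 5.** *Let $d=1$ and $a\ge\underline a>0$. The minimax risk over $\mathcal V$ for the loss $\sup_t|\hat M(t)-\mathcal M_\nu(t)|$ has order $\min\{1,(a/N)^{1/2}\}$, with constants depending only on $\sigma$ and $\underline a$. If $\underline a>1/2$, the same holds in total variation. In both cases $\mathcal M_{\hat\mu}$ attains this order.*

**Proof.** Put $\Psi_\mu(t,\zeta)=\exp\{-a\int\log(1+\zeta(x-t))\mu(\mathrm dx)\}$ for $\operatorname{Im}\zeta>0$. Fourier inversion for $\int(x-t)\gamma(\mathrm dx)$ gives, as in Regazzini *et al.* (2002),
$$\mathcal M_\mu(t)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\Psi_\mu(t,\mathrm is)\frac{\mathrm ds}s.\tag{14}$$

*Upper bound.* Let $\mu$ and $\nu$ have variance at least $v=\sigma^2/2$, and let $\rho$ be the supremum distance between their distribution functions. Each mixture $\mu_u=(1-u)\mu+u\nu$ has variance at least $v$; call its mean $m_u$.

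Write $|\zeta|=s$ and $\operatorname{Re}\zeta=\kappa s$, with $|\kappa|\le v/6$. For $|y|\le1$,
$$\log|1+\zeta y|^2=\log(1+s^2y^2)+\log(1+\beta),\qquad\beta=\frac{2\kappa sy}{1+s^2y^2}.$$
The first term is at least $y^2\log(1+s^2)$. The second is at least
$$\beta-\beta^2\ge\frac{2\kappa sy-3|\kappa|s^2}{1+s^2}.$$
Since $s^2/(1+s^2)\le\log(1+s^2)$, we get for $t\in[0,1]$
$$|\Psi_{\mu_u}(t,\zeta)|\le(1+s^2)^{-av/4}\exp\Big\{-\frac{a\kappa s(m_u-t)}{1+s^2}\Big\}.\tag{15}$$

Let $L(t,\zeta)=\int\log(1+\zeta(x-t))(\nu-\mu)(\mathrm dx)$. Integration by parts gives $|L|\le C\rho\log(1+s)$ and $|\partial_tL|\le C\rho s^2$. By (14), $\mathcal M_\nu(t)-\mathcal M_\mu(t)=\int_0^1D_u(t)\,\mathrm du$, where
$$D_u(t)=-\frac a\pi\operatorname{Im}\int_0^{\mathrm i\infty}\Psi_{\mu_u}(t,\zeta)L(t,\zeta)\frac{\mathrm d\zeta}\zeta.$$
Taking $\kappa=0$ in (15) shows that $|D_u|\le C\rho\sqrt a$.

Next let $a\ge8/v$. By (15) and Cauchy's theorem, the path may be rotated to either of the rays $\kappa=\pm v/6$. On these rays $|\partial_t(\Psi_{\mu_u}L)|\le Ca\rho s^2|\Psi_{\mu_u}|$. Evaluate $D_u'(t)$ on the ray for which $\kappa(m_u-t)\ge0$, and integrate (15) in $t$. This gives
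$$\int_0^1|D_u'(t)|\,\mathrm dt\le Ca\rho\int_0^\infty(1+s^2)^{1-av/4}\,\mathrm ds\le C\rho\sqrt a,$$
so $\|\mathcal M_\nu-\mathcal M_\mu\|\le C\rho\sqrt a$.

Now take $\mu\in\mathcal V$ and $\nu=\hat\mu$. Then $\mathrm E\rho\le CN^{-1/2}$, and the variance of $\hat\mu$ is at least $v$ unless $\rho\ge c$. This proves the upper bounds, except in total variation for $1/2<\underline a\le a\le8/v$. On that compact range Theorem 1 applies, and the constants in its proof stay bounded.

*Lower bound.* Let $\mu$ be uniform and let $\nu$ have density $1+\epsilon(2x-1)$, where $\epsilon=\eta/\max(N,a)^{1/2}$ and $\eta$ is a small constant. Both belong to $\mathcal V$, and the laws of their samples of size $N$ are within $1/2$ in total variation. By (14),
$$\mathcal M_\mu(\tfrac12)-\mathcal M_\nu(\tfrac12)=\frac1\pi\int_0^\infty\Psi_\mu(\tfrac12,\mathrm is)\sin(a\epsilon h(s))\frac{\mathrm ds}s,\qquad h(s)=\int_{-1/2}^{1/2}2y\arctan(sy)\,\mathrm dy.$$
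Here $h(s)\asymp\min(s,1)$ and $\mathrm e^{-as^2}\le\Psi_\mu(\frac12,\mathrm is)\le(1+s^2)^{-a/24}$. Since $\sin w\ge w-w^3/6$ for $w\ge0$, the difference is at least
$$c\epsilon\sqrt a-C(\epsilon\sqrt a)^3\ge c\min\{1,(a/N)^{1/2}\}.$$
Le Cam's two-point argument gives the lower bound for both losses. □

## 5. Applications

**Example 1.** Let $\mu$ be uniform on $[0,1]$, as in the first example of Guglielmi and Tweedie (2001). Then $\mathcal N(\mu)$ is the set of densities between $1/2$ and $3/2$. Over this class the errors in total variation are as follows.

| $a$ | Optimal order with $N$ draws from $\nu$ | Lower bound with $N$ exact draws from $\mathcal M_\nu$ |
|---|---|---|
| $1/4$ | $N^{-1/4}$ | $N^{-1/6}$ |
| $1/2$ | $(\log N/N)^{1/2}$ | $N^{-1/4}$ |
| $1$ | $N^{-1/2}$ | $N^{-1/3}$ |

Now consider the original estimator in the supremum distance, for fixed $a$ and a starting point $x\in[0,1]$ other than $1/2$. Its expected error is at least $|\mathrm E\Gamma_n-1/2|=|x-1/2|(a/(a+1))^n$. Binomial fluctuation at the median of $\Gamma_n$ shows that it is also at least $ck^{-1/2}$. With $nk\le N$ the error is therefore at least $c(\log N/N)^{1/2}$, and by (8) this order is reached for suitable $n\asymp\log N$. Theorem 5 shows that the logarithm can be removed, and that no estimator improves the order further over $\mathcal V$.

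**Example 2.** The second example of that paper is a posterior parameter with $d=1$ and $a=3$, so the rate is $N^{-1/2}$. Its analogue in $\mathbb R^d$ behaves differently. Let $\alpha$ be a uniform measure of mass $a'$ on the cube, plus unit masses at $r<d$ affinely independent observations. The minimum in (3) is attained by a flat spanned by observations, so
$$\theta(\alpha)=\min_{0\le i\le r}\frac{a'+i}{d-r+i}.$$
The optimal exponent is thus $\min\{a'/(d-r),1/2\}$, and the rate $N^{-1/2}$ is attainable exactly when $r>d-2a'$. In effect, each observation removes one dimension. For $d=10$, $a'=1$ and $r=5$ the exponent is $1/5$, whereas a uniform parameter with the same total mass 6 has exponent $1/2$.

## 6. Conclusions

For the classes studied here, the chain (1) reaches the best possible exponent once its draws are recycled. On the line it reaches the best possible order. Faster convergence of the chain, or even exact sampling, cannot achieve this in total variation if only independent outputs are retained.

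The lower bounds concern methods that learn $\mu$ by sampling, and do not restrict numerical inversion from a formula for $\mu$. Two questions remain open. For $d\ge2$, our bounds for $\mathcal C$ differ by a power of $\log N$ when $b=1/2$, or when $b<1/2$ and $m>1$. We have also not treated parameters with unbounded support.
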